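# OMP AND STRETCHED LAPLACE DICTIONARIES: HOW ROUGH MUST A KERNEL BE FOR $k$-STEP RECOVERY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With the Laplace kernel on the line, orthogonal matching pursuit (OMP) identifies any $k$ atoms in $k$ steps. In higher dimension, known guarantees require a condition on the support or additional iterations. We show that, for noiseless signals, both can be avoided by adapting one exponent of the kernel to $k$. If the kernel is $e^{-d^p}$ for a metric $d$, and $p\le\log_2\frac{2k-2}{2k-3}$ with $k\ge2$, then OMP recovers every $k$-sparse signal in $k$ steps, whatever its signs and separation. Over all metrics, this threshold is exact for every $k\ge2$. The guarantee applies to $e^{-\lambda\|\theta-\theta'\|_1^p}$ on $\mathbb R^D$ for every $D$. Conversely, when $D\ge3$, any shift-invariant kernel with the same recovery property has Hölder exponent $O(1/k)$.

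**Index Terms**— Orthogonal matching pursuit, continuous dictionaries, exact recovery, snowflake metrics, effective resistance.

## 1. INTRODUCTION

Sparse recovery asks for the parameters $\theta_\ell^\star$ of a signal

$$\mathbf y=\sum_{\ell=1}^k c_\ell\,\mathbf a(\theta_\ell^\star),\qquad c_\ell\in\mathbb R\setminus\{0\},\tag{1}$$

whose atoms come from a family $\mathcal A=\{\mathbf a(\theta)\mid\theta\in\Theta\}$ of unit vectors in a real Hilbert space. OMP [3] starts from the residual $\mathbf r=\mathbf y$. Each iteration selects a maximizer of $\theta\mapsto|\langle\mathbf a(\theta),\mathbf r\rangle|$, then replaces $\mathbf r$ by the component of $\mathbf y$ orthogonal to all selected atoms.

Write $\kappa(\theta,\theta')=\langle\mathbf a(\theta),\mathbf a(\theta')\rangle$. For a finite set $\mathcal S=\{\theta_i\}$, let $\mathbf G_{\mathcal S}[i,j]=\kappa(\theta_i,\theta_j)$ and $\mathbf g_\theta[i]=\kappa(\theta,\theta_i)$. Tropp [4] proved that OMP recovers every signal with support $\mathcal S$ in $|\mathcal S|$ steps when $\mathbf G_{\mathcal S}$ is invertible and

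$$\|\mathbf G_{\mathcal S}^{-1}\mathbf g_\theta\|_1<1\qquad\forall\theta\notin\mathcal S.\tag{2 – ERC}$$

This holds for all supports of size $k$ if $k<\frac12(1+\mu^{-1})$, where $\mu$ is the coherence. A continuous dictionary has $\mu=1$, so that criterion gives nothing.

Elvira, Gribonval, Soussen and Herzet [1] found that the Laplace kernel $e^{-\lambda\|\theta-\theta'\|_1}$ nevertheless allows $k$-step recovery of every support in $\mathbb R$. In $\mathbb R^2$ they exhibited a failure with three atoms. In $\mathbb R^D$ they obtained recovery when distinct coordinates differ by more than $\lambda^{-1}\log(2k-1)$. Their later work [2] covers completely monotone kernels. For $D\ge2$, and under an admissibility assumption, it gives recovery within $k^D$ steps, or within $k$ steps under a condition on the support. Separation is also assumed in the standard guarantees for convex recovery of signed spikes [5, 6]. The non-strict form of (2 – ERC) appears in $\ell_1$ kernel methods [7], where its failure for the multivariate Laplace kernel was also noted [8].

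We ask whether a change of kernel can replace separation. *Given $k$ and $D$, does some continuous dictionary on $\mathbb R^D$ allow $k$-step recovery of all $k$-sparse signals, and how regular can its kernel be?* We show that such dictionaries always exist, through an exact criterion that does not involve the dimension. For shift-invariant kernels and $D\ge3$, we determine the best Hölder exponent up to an absolute constant. We know of no earlier construction for general $k$ when $D\ge2$.

The criterion has precedents in matrix theory and metric geometry. Strictly ultrametric matrices have diagonally dominant M-matrix inverses [9]. So does $[e^{-t\,d(\theta_i,\theta_j)}]$ on a fixed finite metric space once $t$ is large [10, Prop. 5.7], which amounts to a separation assumption. Deza and Maehara [11] showed that a power of order $1/n$ makes every $n$-point metric Euclidean. We need a stronger property than Euclidean embeddability, namely a sign pattern of the inverse Gram matrix at every scale, and we find its exact exponent.

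Section 2 fixes the definitions and Section 3 states the results. Section 4 gives the configurations that show tightness. The remaining proofs are in App. A.

## 2. SNOWFLAKE DICTIONARIES AND SUPPORT RECOVERY

### 2.1. Snowflake dictionaries

Let $p>0$. We call $\mathcal A$ a *$p$-snowflake dictionary* if, for some metric $d$ on $\Theta$,

$$\kappa(\theta,\theta')=e^{-d(\theta,\theta')^p}.\tag{3}$$

The main example is the *stretched Laplace dictionary* on $\mathbb R^D$:

$$\kappa(\theta,\theta')=e^{-\lambda\|\theta-\theta'\|_1^p},\qquad\lambda>0,\quad 0<p\le1.\tag{4}$$

Its atoms can be taken to be those of [1], observed over a range of decay rates. Let $\nu$ be the one-sided stable law with $\int e^{-su}\nu(ds)=e^{-\lambda u^p}$. Then the functions

$$\mathbf a(\theta):(s,t)\mapsto(2s)^{D/2}e^{-s\mathbf 1^\top(t-\theta)}\,\mathbb I_{\{t\ge\theta\}}$$

have kernel (4) in $L_2(\nu\otimes dt)$. This kernel is continuous and vanishes at infinity.

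### 2.2. Support recovery

We assume $|\Theta|>k$. We say that $\mathcal A$ is *$k$-exact* if, for every signal of the form (1) with support $\mathcal S$ of size at most $k$, each of the first $|\mathcal S|$ residuals satisfies

$$\max_{\theta\in\mathcal S}|\langle\mathbf a(\theta),\mathbf r\rangle|>|\langle\mathbf a(\theta'),\mathbf r\rangle|\qquad\forall\theta'\notin\mathcal S.\tag{5}$$

This is the uniform recovery of [1], required of all such supports. Tropp's theorem gives a sufficient condition. In the other direction, $k$-exactness implies

$$\mathbf G_{\mathcal S}\text{ is invertible and }\|\mathbf G_{\mathcal S}^{-1}\mathbf g_\theta\|_1\le1\qquad\text{whenever }|\mathcal S|\le k.\tag{6}$$

Indeed, a minimal dependent set would support the signal $\mathbf y=0$, which violates (5). Moreover, (5) at the first iteration gives $|\mathbf g_\theta^\top\mathbf c|\le\|\mathbf G_{\mathcal S}\mathbf c\|_\infty$ for all $\mathbf c$, by continuity in $\mathbf c$.

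## 3. UNIFORM RECOVERY WITHOUT SEPARATION

Throughout, $k\ge2$ and

$$p_k\triangleq\log_2\frac{2k-2}{2k-3}.$$

Thus $p_2=1$, $p_3\approx0.415$, $p_4\approx0.263$, and $p_k\sim1/(k\log4)$.

### 3.1. Uniform recovery of $k$-sparse supports

The first result settles existence.

**Theorem 1.** *If $0<p\le p_k$, the dictionary (4) is $k$-exact for every $D\ge1$ and every $\lambda>0$.*

*More generally, let $\|\cdot\|$ be the $\ell_1$ or $\ell_2$ norm, and let $\varphi$ be the Laplace transform of a probability measure on $(0,\infty)$. For $0<p\le p_k$, the function $\varphi(\|\theta-\theta'\|^p)$ is the kernel of a continuous $k$-exact dictionary on $\mathbb R^D$.*

The atoms of the signal may be arbitrarily coherent, and they may form clusters at many scales. Th. 1 follows from our main result, in which the parameter set is any metric space.

**Theorem 2.** *Every $p$-snowflake dictionary is $k$-exact if $p\le p_k$ or, equivalently,*

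$$k\le1+\frac1{2(1-2^{-p})}.\tag{7}$$

*In that case, for $|\mathcal S|\le k$ and $\theta\notin\mathcal S$, the entries of $\mathbf G_{\mathcal S}^{-1}\mathbf g_\theta$ are nonnegative and their sum is less than $1$.*

*If $p>p_k$, there is a $p$-snowflake dictionary of $k+1$ linearly independent atoms, and a $k$-sparse signal, for which OMP selects a wrong atom at the first iteration.*

Like the coherence criterion, (7) compares $k$ with a single number attached to the dictionary. Coherence is tested on pairs of atoms. The exponent $p$ is tested on triples, through the triangle inequality for $(-\log\kappa)^{1/p}$, and it stays informative when $\mu=1$.

The proof also yields an exact counterpart of the Deza–Maehara theorem for electrical networks.

**Corollary 1.** *Let $n\ge3$ and $p>0$. The following are equivalent:*

*(i) for every metric $d$ on $n$ points, $d^p$ is the effective resistance of a connected weighted graph on these points;*

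*(ii) $p\le\log_2\frac{2n-4}{2n-5}$.*

### 3.2. Necessary roughness of shift-invariant kernels

The kernels of Th. 1 become rougher as $k$ grows. The next result shows that this is unavoidable for shift-invariant kernels when $D\ge2$. The kernel need not be isotropic, monotone or positive-valued.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a $k$-exact dictionary on $\mathbb R^D$ with $\kappa(\theta,\theta')=K(\theta-\theta')$. Suppose that $1-K(x)=O(\|x\|_2^p)$ as $x\to0$, with $p>0$. Then*

$$p\le C/k\quad\text{if }D\ge3,\qquad\qquad p\le C/\log k\quad\text{if }D=2.$$

By Ths. 1 and 3, the best Hölder exponent of a shift-invariant $k$-exact kernel is of order $1/k$, uniformly in $D\ge3$. On the line, the exponent $1$ works for all $k$ [1].

## 4. ILLUSTRATION

**Tightness of (7).** Let $m=k-1$ and $p>p_k$, that is, $2^p>\frac{2m}{2m-1}$. Consider the complete bipartite graph with parts $\{\theta,\theta'\}$ and $\{\theta_1,\dots,\theta_m\}$, and edge length $\tau^{1/p}$. For its path metric, (3) equals $\mu_1=e^{-\tau}$ across the parts and $\mu_2=e^{-2^p\tau}$ between distinct points of one part.

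The eigenvalues of this kernel matrix are $1-\mu_2$ and those of a symmetric $2\times2$ matrix with positive trace and determinant

$$(1+\mu_2)\big(1+(m-1)\mu_2\big)-2m\mu_1^2=\tau\big(4m-2^p(3m-2)\big)+O(\tau^2).$$

For small $\tau$ it is therefore the Gram matrix of independent atoms, provided $2^p<\frac{4m}{3m-2}$. We may assume this inequality, since $\frac{2m}{2m-1}<\frac{4m}{3m-2}$ and a $p$-snowflake dictionary is also a $p'$-snowflake dictionary for every $p'>p$.

Take $\mathbf y=\sum_i\mathbf a(\theta_i)-c\,\mathbf a(\theta')$ with $0<c<m$. All correlations are positive for small $\tau$, and

$$\langle\mathbf a(\theta)-\mathbf a(\theta'),\mathbf y\rangle=c(1-\mu_2),$$

$$\langle\mathbf a(\theta)-\mathbf a(\theta_i),\mathbf y\rangle=\tau\big(2^p(m+c-1)-(m+c)\big)+O(\tau^2).$$

Both are positive when $c$ is close to $m$ and $\tau$ is small. OMP then selects $\theta$, which is outside the support. This proves the last assertion of Th. 2.

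**Tightness for stretched Laplace dictionaries.** Within the family (4), the order $1/k$ is already optimal in the plane.

**Proposition 1.** *Let $D\ge2$. The dictionary (4) is $3$-exact if and only if $p\le\log_2(4/3)$. If it is $k$-exact, then $(k-1)p<15$.*

*Proof.* For $m=2$, the configuration above is a small axis-parallel square in the $\ell_1$ plane. With Th. 1, this gives the first claim.

For the second claim, identify the $\ell_1$ plane isometrically with the $\ell_\infty$ plane. Draw two independent uniform points on the boundary of $[-1,1]^2$. They lie on the same side, opposite sides or adjacent sides with probabilities $\frac14,\frac14,\frac12$. The corresponding mean log-distances are $\log2-\frac32$, $\log2$ and $\log2-\frac12$. The overall mean is $\log2-\frac58>\frac1{15}$.

Suppose $(k-1)p\ge15$. Since $u^p\ge1+p\log u$, some $k$ distinct boundary points satisfy

$$k^{-2}\sum_{i,j}\|\theta_i-\theta_j\|_\infty^p>(1-1/k)(1+p/15)\ge1.$$

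Scale them by a small $\Delta$ and put $\tau=\lambda\Delta^p$. Then $\mathbf g_0=e^{-\tau}\mathbf 1$, while a first-order expansion gives $\mathbf 1^\top\mathbf G\mathbf 1<k^2e^{-\tau}$. If $\mathbf G$ is invertible, Cauchy–Schwarz yields

$$\mathbf 1^\top\mathbf G^{-1}\mathbf g_0\ge e^{-\tau}k^2/(\mathbf 1^\top\mathbf G\mathbf 1)>1.$$

Hence (6) fails. $\square$

**Discussion.** The dictionary depends on an upper bound for the sparsity, but not on the signal. As in [1, 2], the observation is noiseless and each maximization is solved exactly. We make no claim about the numerical cost of that maximization.

## 5. CONCLUSION

Raising the distance in the Laplace kernel to a power $p\le p_k$ restores $k$-step recovery of all $k$-sparse signals in every dimension. The threshold $p_k$ is exact over all metrics. Its order is optimal among stretched Laplace kernels for $D\ge2$, and among all shift-invariant kernels for $D\ge3$.

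Two questions remain. For general shift-invariant kernels in the plane, our bounds only place the best exponent between the orders $1/k$ and $1/\log k$. We also do not know whether Th. 3 holds without shift invariance.

## A. PROOFS

### A.1. Two scalar inequalities

In this subsection $k\ge3$, $q=k-2$ and $p=p_k$, so that $2^p=\frac{2q+2}{2q+1}$ and $p<\frac12$. For $s,t\in(0,1)$, define

$$z(s)=1-(1-s)^p,\qquad E(s)=s^p+(1-s)^p-1,$$

$$H(s,t)=1+(1-|s-t|)^p-s^p-t^p.$$

The function $z$ is increasing and convex, with $z(0)=0$ and $z(s)\ge ps$. The function $E(s)=s^p-z(s)$ is positive. For $s\le t$ and $u=1-t$,

$$H(s,t)=z(u)+(s+u)^p-s^p>0.\tag{8}$$

**Lemma 1.** *For $s\in(0,1)$, we have $2q\sqrt{z(s)z(1-s)}\le E(s)$.*

*Proof.* By symmetry, assume $s\ge\frac12$. Put $r=1/p$, $a=s^p$, $b=(1-s)^p$ and $x=\sqrt{(1-b)/(1-a)}\ge1$. Let

$$Q=x^2+2qx+1,\qquad A=1-1/Q,\qquad B=1-x^2/Q.$$

The claim reads $2qx(1-a)\le1-(1+x^2)(1-a)$, that is, $a\ge A$. If $a<A$, then also $b<B$, so $A^r+B^r>a^r+b^r=1$. It therefore suffices to prove $A^r+B^r\le1$ for all $x\ge1$.

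We have $A'=2(x+q)/Q^2$ and $B'=-2x(1+qx)/Q^2$. Hence $(A^r+B^r)'$ has the sign of

$$L(x)=(r-2)\log x+(r-1)\log\frac{x+2q}{1+2qx}+\log\frac{x+q}{1+qx}.$$

For $v\ge1$, the derivative of $\log\frac{x+v}{1+vx}$ with respect to $\log x$ is $\frac{1-v^2}{1+v^2+v(x+1/x)}$, which is nondecreasing on $x\ge1$. So $L$ is convex in $\log x$ there, and $L(1)=0$.

Consequently $L$ can only change sign from negative to positive on $(1,\infty)$. Thus $A^r+B^r$ is at most the larger of its value at $1$ and its limit at infinity. These are $2\big(\frac{2q+1}{2q+2}\big)^r=1$ and $1$. $\square$

**Lemma 2.** *There is $f:(0,1)\to(0,\infty)$ such that, for all $s,t$,*

$$H(s,t)\le f(s)f(t),\qquad f(s)f(1-s)=E(s)/q.$$

*Proof.* Set

$$f(s)=\frac{E(s)}{q\sqrt{2z(s)}}\quad(s\le\tfrac12),\qquad f(s)=\sqrt{2z(1-s)}\quad(s\ge\tfrac12).$$

The two formulas agree at $\frac12$, and the product identity is immediate. By Lem. 1, $f(t)\ge\sqrt{2z(1-t)}$ for every $t$. As $H$ is symmetric, assume $s\le t$ and put $u=1-t$.

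a) *Case $s\ge\frac12$.* On $(0,\frac12]$ we have $xz'(x)/z(x)\le(1-x)^{p-1}\le2$. So $\sqrt{z(x)}/x$ is nonincreasing, and $\sqrt z$ is subadditive on $[0,\frac12]$. This gives $0\le\sqrt{z(1-s)}-\sqrt{z(u)}\le\sqrt{z(t-s)}$. Squaring,

$$H(s,t)=z(1-s)+z(u)-z(t-s)\le2\sqrt{z(1-s)z(u)}=f(s)f(t).$$

b) *Case $s\le\frac12$.* It suffices to show that

$$W(s,u)\triangleq\frac{H(s,1-u)}{E(s)}\sqrt{\frac{z(s)}{z(u)}}\le\frac1q\qquad\text{for all }s,u>0,\ s+u\le1.$$

On the line $s+u=1$ we have $H=2z(1-s)$, and the inequality is Lem. 1. From any other point, follow the flow $\dot s=s$, $\dot u=z(u)/z'(u)$. It multiplies $s$ and $z(u)$ by the same exponential factor, so it reaches that line in finite time. We show that $W$ does not decrease along the way.

From (8),

$$\dot H=pH+(1-p)z(u)-p(s+u)^{p-1}(u-\dot u).$$

Since $z(u)\ge pu$, we have $\dot u\ge u(1-u)^{1-p}$. Also $u(s+u)^{p-1}\le1$. Using $p\le1-p$, we obtain

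$$p(s+u)^{p-1}(u-\dot u)\le p(1-p)\int_0^u(1-x)^{-p}dx\le p(1-p)\int_0^u(1-x)^{p-1}dx=(1-p)z(u).$$

Hence $\dot H\ge pH$, and $H/s^p$ is nondecreasing. Now write

$$W=\frac H{s^p}\cdot\frac1{1-z(s)/s^p}\cdot\sqrt{\frac{z(s)}s}\cdot\sqrt{\frac s{z(u)}}.$$

The second and third factors increase, because $z(s)/s$ increases. The fourth is constant. $\square$

### A.2. An averaging lemma for metrics

**Lemma 3.** *Let $0<p\le p_k$ and $1\le m\le k-1$. Let $\theta,\theta',\theta_1,\dots,\theta_m$ be distinct points of a metric space. Put $\alpha_i=d(\theta,\theta_i)$, $\beta_i=d(\theta',\theta_i)$, $d_{ij}=d(\theta_i,\theta_j)$ and*

$$P_{ij}=\beta_i^p+\alpha_j^p-d_{ij}^p-d(\theta,\theta')^p.$$

*There are $\pi_i>0$ such that $\sum_i\pi_iP_{ij}\ge0$ for every $j$.*

*Proof.* For $m=1$, this is the triangle inequality for $d^p$. Otherwise $k\ge3$, and replacing $d$ by the metric $d^{p/p_k}$ lets us assume $p=p_k$. Put $\ell_i=\alpha_i+\beta_i\ge d(\theta,\theta')$ and $s_i=\beta_i/\ell_i$. Then $P_{jj}\ge\ell_j^pE(s_j)$. We claim that

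$$-P_{ij}\le(\ell_i\ell_j)^{p/2}H(s_i,1-s_j).\tag{9}$$

Both sides are unchanged if we exchange $i$ with $j$ and $\theta$ with $\theta'$. By homogeneity, we may thus assume $\ell_i=1$ and $\ell_j=\sigma\ge1$. Write $s=s_i$ and $t=1-s_j$. Then

$$-P_{ij}\le X+Y,\qquad X=1-s^p,\qquad Y=d_{ij}^p-(\sigma t)^p.$$

The triangle inequality through $\theta$ and concavity give

$$Y\le(1-s+\sigma t)^p-(\sigma t)^p\le(1-s+t)^p-t^p.\tag{10}$$

If $t\le s$, then (10) gives $X+Y\le H(s,t)$, and (9) follows because $H>0$.

If $t>s$, then (10) and concavity give $Y\le X$. The triangle inequality through $\theta'$ gives $d_{ij}\le\sigma(s+1-t)$, so $Y\le\sigma^p(H(s,t)-X)$. With $\rho=\sigma^{p/2}\ge1$,

$$\rho H(s,t)\ge\rho X+Y/\rho=X+Y+(\rho-1)(X-Y/\rho)\ge X+Y.$$

This proves (9).

Take $\pi_i=\ell_i^{-p/2}/f(s_i)$. By (9) and Lem. 2,

$$\sum_i\pi_iP_{ij}\ge\ell_j^{p/2}\Big(\frac{E(s_j)}{f(s_j)}-(m-1)f(1-s_j)\Big)=\ell_j^{p/2}f(1-s_j)\,(q-m+1)\ge0.\qquad\square$$

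### A.3. Proof of Th. 2

Sharpness was shown in Section 4. Let $p\le p_k$. We prove by induction on $n=|\mathcal S|\le k$ that $\mathbf G_{\mathcal S}$ is positive definite, and that $\mathbf w=\mathbf G_{\mathcal S}^{-1}\mathbf g_\theta$ satisfies $\mathbf w\ge0$ and $\mathbf 1^\top\mathbf w<1$ for all $\theta\notin\mathcal S$. This implies (2 – ERC). The argument uses only formula (3), and not the existence of atoms.

The case $n=1$ is clear. Let $n\ge2$, pick any $\theta'\in\mathcal S$, and write $\mathcal S'=\mathcal S\setminus\{\theta'\}=\{\theta_1,\dots,\theta_{n-1}\}$. By induction, $\mathbf v=\mathbf G_{\mathcal S'}^{-1}\mathbf g_{\theta'}$ is nonnegative with sum less than $1$. The Schur complement $\Sigma=1-\sum_jv_j\kappa(\theta',\theta_j)$ is therefore positive. So $\mathbf G_{\mathcal S}$ is positive definite, and for every $\mathbf b\in\mathbb R^{\mathcal S}$,

$$(\mathbf G_{\mathcal S}^{-1}\mathbf b)[\theta']=\Sigma^{-1}\Big(\mathbf b[\theta']-\sum_jv_j\mathbf b[\theta_j]\Big).\tag{11}$$

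a) *Nonnegativity.* Put $\tilde v_j=v_j\kappa(\theta,\theta_j)/\kappa(\theta,\theta')\ge0$. By (11), $\mathbf w[\theta']$ has the sign of $1-\sum_j\tilde v_j$. With $P$ as in Lem. 3, the equations $\mathbf G_{\mathcal S'}\mathbf v=\mathbf g_{\theta'}$ read $\sum_je^{P_{ij}}\tilde v_j=1$. Hence, for every $i$,

$$1-\sum_j\tilde v_j=\sum_j(e^{P_{ij}}-1)\tilde v_j\ge\sum_jP_{ij}\tilde v_j.$$

Multiplying by $\pi_i$ and summing over $i$ gives $\mathbf w[\theta']\ge0$. Since $\theta'$ was arbitrary, $\mathbf w\ge0$.

b) *The sum.* By (11), all entries of $\mathbf u=\mathbf G_{\mathcal S}^{-1}\mathbf 1$ are positive. Now enumerate $\mathcal S=\{\theta_1,\dots,\theta_n\}$. Put $\alpha_j=d(\theta,\theta_j)$, $\tilde u_j=u_j\kappa(\theta,\theta_j)>0$ and $P'_{ij}=\alpha_j^p-d_{ij}^p$. Then $\mathbf 1^\top\mathbf w=\sum_j\tilde u_j$ and $\sum_je^{P'_{ij}}\tilde u_j=1$. Since $P'_{ii}>0$,

$$1-\mathbf 1^\top\mathbf w>\sum_jP'_{ij}\tilde u_j\qquad\text{for every }i.\tag{12}$$

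Concavity gives $P'_{ij}\ge\alpha_j^p-(\alpha_i+\alpha_j)^p\ge-p\alpha_i\alpha_j^{p-1}$. Therefore

$$\sum_iP'_{ij}/\alpha_i\ge\alpha_j^{p-1}\big(1-(n-1)p\big)\ge0,$$

because $p\le1$ and (7) give $(k-1)p\le2(k-1)(1-2^{-p})\le1$. Dividing (12) by $\alpha_i$ and summing over $i$ yields $\mathbf 1^\top\mathbf w<1$. $\square$

### A.4. Proof of Th. 3

Condition (6) makes inverse Gram matrices diagonally dominant, so they define network energies. We construct a cut-off of small energy that separates two clusters of atoms, although the cluster means are close. The proof uses three classical devices: Beurling–Deny energies, capacity estimates for balls, and Maurey's random sampling.

By restriction to a subspace, assume $D\in\{2,3\}$. We use only (6), which is preserved by restriction and by invertible linear changes of parameters. Below, $|\cdot|$ is the Euclidean norm and $c,C$ denote positive absolute constants. By Bochner's theorem, $K(x)=\int\cos(\xi\cdot x)\,d\omega(\xi)$ for a symmetric probability measure $\omega$.

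a) *Choice of scale and shape.* For a $D\times D$ matrix $M$ and a standard Gaussian vector $Z$, set

$$N(M)=\int\big(1-e^{-|M^\top\xi|^2}\big)d\omega=\mathbb E\big[1-K(\sqrt2MZ)\big].$$

This function is continuous. It is positive for $M\ne0$, since (6) gives $K<1$ away from $0$. Concavity of $1-e^{-u}$ and the Hölder assumption give

$$c_K\|M\|^2\le N(M)\le C_K\|M\|^p\qquad(\|M\|\le1),\tag{13}$$

with the operator norm and constants depending on $K$. In particular $p\le2$, so we may assume that $k$ exceeds any fixed constant.

Let $0<\delta\le p/4$ and $J(M)=-\log\det M$. Minimize

$$\log N(M)+\tfrac p4J(M)+\delta J(M)^2\qquad\text{over }\|M\|\le1,\ \det M>0.$$

A minimizer $M_\delta$ exists, because $J\ge0$ and $N\ge c_Ke^{-2J/D}$ on this set. Since $Dp/4<p$, testing small multiples of the identity shows that the minimum tends to $-\infty$ as $\delta\to0$. Hence $N_\delta\triangleq N(M_\delta)\to0$, and $M_\delta\to0$ by (13). For small $\delta$ the minimizer is therefore interior.

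Replace $K$ by $K(M_\delta\,\cdot)$, and $\omega$ accordingly. For small $\delta$, we then have $K\ge\frac12$ on the unit ball. Put

$$\varepsilon=p/4+2\delta J(M_\delta),\qquad\eta=\varepsilon N_\delta.$$

The first-order condition reads

$$\int\xi\xi^\top e^{-|\xi|^2}d\omega=\frac\eta2\,I.\tag{14}$$

Taking the trace gives $\eta\le N_\delta$. Thus $\eta\to0$ as $\delta\to0$, and $N_\delta\le4\eta/p$.

Comparing $M_\delta$ with $M_\delta/R$, for $R\ge2$, gives

$$\int\big(e^{-|\xi|^2/R^2}-e^{-|\xi|^2}\big)d\omega\le N_\delta\big(\varepsilon D\log R+\delta D^2\log^2R\big)\le C\eta\log^2R.$$

The integrand is nonnegative, and it is at least $c\min(1,|\xi|^2)$ when $|\xi|\le R$. So the measure $\tilde\omega=\min(1,|\xi|^2)\,\omega$ satisfies

$$\tilde\omega\{|\xi|\le R\}\le C\eta\log^2R\quad(R\ge2),\qquad\tilde\omega(\mathbb R^D)\le2N_\delta\le8\eta/p.\tag{15}$$

b) *Coordinates.* Define $F:\mathbb R^D\to\mathbb R^D$ by

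$$F(x)=\frac2\eta\int\xi\,\sin(\xi\cdot x)\,e^{-|\xi|^2}d\omega.$$

Summing (15) over dyadic shells gives $\int|\xi|^4e^{-|\xi|^2}d\omega\le C\eta$. With (14), this yields $\|\nabla F(x)-I\|\le C|x|^2$. Hence there is an absolute $r_0\in(0,1)$ such that

$$\tfrac12|x-x'|\le|F(x)-F(x')|\le\tfrac32|x-x'|\qquad(|x|,|x'|\le r_0).\tag{16}$$

c) *Energies.* Let $T$ be a set of at most $k$ points in the ball $|x|\le r_0$, and let $\mathbf Q=\mathbf G_T^{-1}$. For $u\in\mathbb R^T$, put

$$\mathcal E(u)=u^\top\mathbf Qu=\sup_{\mathbf b\ne0}\frac{(\mathbf b^\top u)^2}{\mathbf b^\top\mathbf G_T\mathbf b},\qquad\text{where}\quad\mathbf b^\top\mathbf G_T\mathbf b=\int\Big|\sum_xb_xe^{i\xi\cdot x}\Big|^2d\omega.\tag{17}$$

Cauchy–Schwarz and (14) give $\mathcal E(F_j)\le2/\eta$ for each coordinate $F_j$. Likewise $\mathcal E(K)\le1$.

For $x\in T$ and $\mathcal S=T\setminus\{x\}$, we have $\mathbf G_{\mathcal S}^{-1}\mathbf g_x=-\mathbf Q_{\mathcal S,x}/Q_{xx}$. So (6) gives $\chi_x\triangleq Q_{xx}-\sum_{x'\ne x}|Q_{xx'}|\ge0$. Summing over unordered pairs of distinct points, write $\mathcal E=\mathcal E_0+\mathcal E_1$ with

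$$\mathcal E_0(u)=\sum_{Q_{xx'}<0}|Q_{xx'}|(u_x-u_{x'})^2,\qquad\mathcal E_1(u)=\sum_{Q_{xx'}>0}Q_{xx'}(u_x+u_{x'})^2+\sum_x\chi_xu_x^2.$$

If $|u|\le1$, then $\mathcal E_1(u)\le4\mathcal E_1(K)\le4$, since $K\ge\frac12$ on $T$.

Let $\phi:\mathbb R^D\to[0,1]$ be Lipschitz with compact support, and put $\gamma=\|\nabla\phi\|_{L_2}^2$. Apply $\|\phi(\cdot+v)-\phi\|_{L_2}^2\le\gamma|v|^2$ to each pair in $\mathcal E_0$. This gives

$$\int\mathcal E_0\big(\phi(F-\zeta)\big)\,d\zeta\le\gamma\sum_j\mathcal E_0(F_j)\le6\gamma/\eta.\tag{18}$$

d) *Two clusters.* Fix $0<h\le r_0/64$ and an integer $n\ge1$. For independent uniform points $t_1,\dots,t_n\in[-h,h]^D$,

$$\mathbb E\Big|\frac1n\sum_le^{i\xi\cdot t_l}\Big|^2\le\frac1n+\min\Big(1,\frac3{h^2|\xi|^2}\Big).$$

By (15) and dyadic summation, some choice of these points satisfies

$$V\triangleq\int\Big|\frac1n\sum_le^{i\xi\cdot t_l}\Big|^2d\tilde\omega\le C\eta\min\Big(\frac1p,\ \frac1{np}+\log^2\frac1h\Big).\tag{19}$$

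The first bound in the minimum holds for every choice.

Let $\Lambda=\{x\in h\mathbb Z^D:|x|\le r_0/4\}$, fix $v$ with $|v|=r_0/2$, and take

$$T=\Lambda+\{0,v\}+\{t_1,\dots,t_n\}.$$

Since $|t_l|\le2h$, this set lies in the ball $|x|\le r_0$. It has at most $C_0nh^{-D}$ points, with $C_0$ absolute. Assume $C_0nh^{-D}\le k$.

Choose $\phi$ equal to $1$ for $|x|\le4h$ and to $0$ for $|x|\ge r_0/8$. For $D=3$, a linear radial cut-off between $4h$ and $8h$ has $\gamma\le Ch$. For $D=2$, the logarithmic cut-off has $\gamma\le C/\log(1/h)$.

By (16), the open balls of radius $h/4$ around the points $F(x)$, $x\in\Lambda$, are disjoint. Their total volume is at least $c$. By (18), there are $x\in\Lambda$ and $\zeta$ with $|\zeta-F(x)|<h/4$ such that $u=\phi(F-\zeta)$ satisfies

$$\mathcal E(u)\le C\gamma/\eta+4.$$

Again by (16), $u(x+t_l)=1$ and $u(x+v+t_l)=0$ for all $l$.

Let $\mathbf b$ put mass $1/n$ at each $x+t_l$ and mass $-1/n$ at each $x+v+t_l$. Then $\mathbf b^\top u=1$. Also $\mathbf b^\top\mathbf G_T\mathbf b\le4V$, because $|1-e^{i\xi\cdot v}|^2\le4\min(1,|\xi|^2)$. So (17) gives $1\le4V\mathcal E(u)$. Insert (19) and let $\delta\to0$ with $h$ and $n$ fixed:

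$$1\le C\gamma\,\min\Big(\frac1p,\ \frac1{np}+\log^2\frac1h\Big).$$

For $D=3$, fix an absolute $h$ so small that $C\gamma\log^2(1/h)\le\frac12$. Then $np\le C$, and the choice $n=\lfloor kh^3/C_0\rfloor$ gives $p\le C/k$. For $D=2$, take $n=1$ and $h=\sqrt{C_0/k}$ to obtain $p\le C/\log k$. $\square$

### A.5. Other proofs

*Proof of Th. 1.* The kernel (4) has the form (3) with $d=\lambda^{1/p}\|\theta-\theta'\|_1$, so Th. 2 applies.

For general $\varphi$, the function $u\mapsto\varphi(u^p)$ is a mixture of decaying exponentials, and $e^{-s\|x\|}$ is positive definite for both norms. So $\varphi(\|\theta-\theta'\|^p)$ is the kernel of a continuous dictionary. By Hölder's inequality, $\psi=-\log\varphi$ is concave. It is also increasing, with $\psi(0)=0$. Thus $\Psi(u)=\psi(u^p)^{1/p}$ is increasing and $\Psi(u)/u$ is nonincreasing, which makes $\Psi$ subadditive. Therefore $d=\Psi(\|\theta-\theta'\|)$ is a metric satisfying (3), and Th. 2 applies again. $\square$

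*Proof of Cor. 1.* Assume (ii), which says $p\le p_{n-1}$. Apply Sec. A.3 with $k=n-1$ to $\mathbf G=[e^{-\tau d_{ij}^p}]$, for $\tau>0$. One more Schur complement shows that $\mathbf G$ is positive definite. By (11), $\mathbf Q=\mathbf G^{-1}$ has nonpositive off-diagonal entries and positive row sums. Hence

$$\mathbf L=2\tau\Big(\mathbf Q-\frac{\mathbf Q\mathbf 1\mathbf 1^\top\mathbf Q}{\mathbf 1^\top\mathbf Q\mathbf 1}\Big)$$

is the Laplacian of a connected weighted graph. It satisfies $\mathbf L\mathbf G\mathbf b=2\tau\mathbf b$ whenever $\mathbf 1^\top\mathbf b=0$, so its effective resistances are $R_{ij}=(1-e^{-\tau d_{ij}^p})/\tau$.

The conductance of edge $ij$ is at most $1/R_{ij}$, so the conductances converge along some sequence $\tau\to0$. The quantity $1/R_{ij}$ is the minimum energy of a $[0,1]$-valued potential equal to $1$ at $i$ and $0$ at $j$, so it is continuous in the conductances. The limiting graph is therefore connected and has resistances $d_{ij}^p$.

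Conversely, assume (i) for the bipartite metric of Section 4, with unit edges and $m=n-2$. Inject a unit current at each $\theta_i$ and extract $m$ units at $\theta'$. Up to an additive constant, twice the potential at $x$ is $m\,d(x,\theta')^p-\sum_id(x,\theta_i)^p$. The potential attains its maximum at a source. Comparing $\theta$ with $\theta_i$ gives $m2^p-m\le m-(m-1)2^p$, which is (ii). $\square$

## REFERENCES

[1] C. Elvira, R. Gribonval, C. Soussen, and C. Herzet, "OMP and continuous dictionaries: Is $k$-step recovery possible?," in *Proc. IEEE ICASSP*, 2019.

[2] C. Elvira, R. Gribonval, C. Soussen, and C. Herzet, "When does OMP achieve exact recovery with continuous dictionaries?," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021. arXiv:1904.06311.

[3] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conf.*, 1993, pp. 40–44.

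[4] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[5] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, no. 6, pp. 906–956, 2014.

[6] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, no. 5, pp. 1315–1355, 2015.

[7] G. Song, H. Zhang, and F. J. Hickernell, "Reproducing kernel Banach spaces with the $\ell^1$ norm," arXiv:1101.4388, 2011.

[8] R. Lin, G. Song, and H. Zhang, "Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm," arXiv:1901.01036, 2019.

[9] S. Martínez, G. Michon, and J. San Martín, "Inverse of strictly ultrametric matrices are of Stieltjes type," *SIAM J. Matrix Anal. Appl.*, vol. 15, no. 1, pp. 98–106, 1994.

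[10] K. Devriendt, "The geometry of magnitude for finite metric spaces," arXiv:2510.14684, 2025.

[11] M. Deza and H. Maehara, "Metric transforms and Euclidean embeddings," *Trans. Amer. Math. Soc.*, vol. 317, no. 2, pp. 661–671, 1990.
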